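# THE RESTRICTIONS ON LIMITING FREQUENCIES UNDER WHICH PURE STRATEGIES SUFFICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A real $r\times s$ matrix $A=\|a(i,j)\|$ defines a game that is played over and over. At play $n$ the experimenter names a row $y_n$, nature names a column $x_n$, and the experimenter receives $a(y_n,x_n)$. A *pure strategy* $f$ makes $y_n$ a function of $x_1,\dots,x_{n-1}$. Let $\Delta$ be the simplex of probability vectors on the columns, let $q(n)\in\Delta$ give the frequencies of the columns in the first $n$ plays, and let $S_n$ be the total payoff in these plays. Put
$$a(i,q)=\sum_j a(i,j)q_j,\qquad F(q)=\max_i a(i,q),\qquad R_n=nF(q(n))-S_n .$$
The *regret* of $f$ against $x=\{x_n\}$ is $R(f,x)=\limsup R_n/n$. Let $K(x)$ be the set of limit points of $\{q(n)\}$. Given a nonempty closed set $K\subset\Delta$, call $x$ *confined to $K$* if $K(x)\subset K$, and put
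$$\rho(A,K)=\inf_f\ \sup_{K(x)\subset K}R(f,x).$$
We say that *pure strategies suffice* for $(A,K)$ if some $f$ has $R(f,x)\le0$ for every $x$ confined to $K$.

Hannan [10] and Blackwell [3] showed that mixed strategies avoid regret whatever nature does. Pure strategies in general cannot (Cover [6]). Baum, Ferguson and Katz [1] found a pure strategy that succeeds whenever $K(x)$ is a single point. Samuel [15] dispensed with randomization in a related problem by assuming a differentiable Bayes envelope, whereas $F$ has corners. Restricted opponents have since been studied by means of mixed strategies [2, 13]. Forecasting shows the same division. Random forecasts can be calibrated on all sequences [7], but pure forecasts cannot [14], unless the notion of calibration is weakened [12].

We determine how far the restriction in [1] can be relaxed. For every $A$ and every closed $K$ we give a dual formula for $\rho(A,K)$. We then construct one pure strategy, depending only on $A$, that succeeds for every $K$ for which any pure strategy does. For general $K$ the criterion is the existence of certain finite certificates. It becomes geometric for semialgebraic sets and, if all matrices are considered at once, for arcs. For calibration the answer is geometric for every closed $K$: pure forecasts suffice if and only if $K$ contains no rectifiable arc.

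Several tools are borrowed. Potentials are standard for mixed strategies [9]. Passing from a successful strategy to the closed set of positions it can reach follows Hou [11] and Spinat [16]; see [17] for games without mixing. Quadratic inf-convolution is used as in control theory [5], and the enumeration in Part 3 is Gold's [8].

**2. Example.** Suppose nature writes heads, tails or a blank, and the experimenter earns a unit for each correct call of heads or tails:
$$A=\begin{Vmatrix}1&0&0\\0&1&0\end{Vmatrix}.$$
Confine nature to the curve $q_1-q_2=\varphi(q_3)$, $\frac14\le q_3\le\frac34$, where $\varphi$ is continuous and $|\varphi|<\frac14$. The theorem below distinguishes four cases.

(i) If $\varphi(w)=c(w-\frac12)$, pure strategies do not suffice, however small $c>0$ is.

(ii) If $\varphi(w)=(w-\frac12)^3$, they suffice for $A$, although neither row is optimal along the whole curve. They fail for some other matrix.

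(iii) If $\varphi$ is absolutely continuous, with $\varphi'$ essentially unbounded above and below on every interval, they suffice for every matrix. Indeed, every subarc has forward chords in directions arbitrarily close to opposite. But the curve is rectifiable, so no pure forecaster is calibrated on all confined sequences.

(iv) If $\varphi$ is nowhere differentiable, they suffice for every matrix and for calibration.

**3. Main result.** We write $|\cdot|$ for the Euclidean norm, $e_j$ for the vertices of $\Delta$, and $g_i(q)=F(q)-a(i,q)$. The tangent plane at $q$ of a smooth function $u$ has at $e_j$ the value
$$Tu(q,j)=u(q)+\nabla u(q)\cdot(e_j-q).$$

A *certificate* consists of a number $L\ge0$ and finitely many functions
$$u_k(q)=L|q|^2-\sum_j b(k,j)q_j ,$$
each labelled by a row $i_k$ of $A$. Put $H=\min_k u_k$, and call $k$ *active* at $q$ if $u_k(q)=H(q)$. The certificate *holds at $q$ with error $\varepsilon$* if
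$$F(q)-H(q)<\varepsilon,\qquad Tu_k(q,j)<a(i_k,j)\quad\text{for all $j$ and all active $k$.}\tag{1}$$
Such points $q$ form an open subset of $\Delta$. Averaging over $j$ with weights $q_j$ gives, for active $k$,
$$F(q)-\varepsilon<H(q)<a(i_k,q)\le F(q).\tag{2}$$
To *follow* the certificate is to play $y_{n+1}=i_k$ with $k$ the least index active at $q(n)$. This is fictitious play in the auxiliary matrix $\|b(k,j)\|$.

For $q\in K$ let $K_q=\{p\in K: p_j=0\text{ whenever }q_j=0\}$. Let $d_q(p)\in[0,\infty]$ be the infimum of the lengths of paths in $K_q$ from $q$ to $p$. An *arc* is a homeomorphic image $\gamma$ of $[0,1]$, and its *forward chords* are the vectors $\gamma(t')-\gamma(t)$ with $t<t'$. An arc is a *Lipschitz graph* if there are a linear function $\ell$ and $c>0$ with $\ell(v)\ge c|v|$ for all its forward chords $v$.

A *pure forecaster* announces $\pi_n\in\Delta$ as a function of $x_1,\dots,x_{n-1}$. It is *calibrated* on $x$ if, for every $C\subset\Delta$,
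$$\sum_{k\le n,\ \pi_k\in C}(e_{x_k}-\pi_k)=o(n).$$

THEOREM. *Let $K$ be a nonempty closed subset of $\Delta$.*

(a) *For every $A$, $\rho(A,K)$ is the infimum of the numbers $\varepsilon$ for which some certificate holds throughout $K$ with error $\varepsilon$.*

(b) *For every $A$ there is a pure strategy $f^*$ with $R(f^*,x)\le 8\rho(A,K(x))$ for all $x$. Hence pure strategies suffice for $(A,K)$ if and only if $\rho(A,K)=0$, and $f^*$ then succeeds without knowing $K$.*

(c) *Pure strategies suffice for $(A,K)$ if every $q\in K$ has a row $i$ with $\sup\{g_i(p):d_q(p)\le h\}=o(h)$ as $h\to0$. In particular they suffice for every $A$ if $K$ contains no rectifiable arc.*

(d) *If $K$ is semialgebraic, they suffice for $(A,K)$ if and only if every $q\in K$ has a row $i$, optimal at $q$, with $g_i(p)=o(|p-q|)$ as $p\to q$ in $K_q$.*

(e) *If $K$ is an arc, they suffice for every matrix with $s$ columns if and only if no subarc of $K$ is a Lipschitz graph.*

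(f) *Some pure forecaster is calibrated on all sequences confined to $K$ if and only if $K$ contains no rectifiable arc. One forecaster serves for all such $K$.*

By scaling we may assume $|a(i,j)|\le1$. An *open face* is the set of points of $\Delta$ with a given support. Every arc has a subarc in an open face, namely a short one around a point of maximal support.

LEMMA 1. *Suppose that a certificate is followed at plays $m+1,\dots,n$, where $m\ge1$, and that it holds with error $\varepsilon$ at $q(m),\dots,q(n-1)$. Then $R_n-R_m\le\varepsilon n+2L\log n+2$.*

PROOF. If $u(q)-L|q|^2$ is affine, with $L$ of either sign, and $x_{t+1}=j$, then
$$(t+1)u(q(t+1))=t\,u(q(t))+Tu(q(t),j)+\frac{L|e_j-q(t)|^2}{t+1}.\tag{3}$$
Apply this to the active $u_k$ and use $H\le u_k$. The quantity $tH(q(t))-S_t$ increases by at most $2L/(t+1)$ at play $t+1$. By (2), $R_{n-1}-R_m\le\varepsilon n+2L\log n$. The last play adds at most 2.

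LEMMA 2. *Let $V$ be continuous on $K$ and let $L\ge0$. Suppose that each $q\in K$ has a row $i(q)$ and an affine function $\ell_q\le a(i(q),\cdot)$ on $\Delta$ such that*
$$V(q)=\ell_q(q),\qquad V(z)\le\ell_q(z)+L|z-q|^2\quad(z\in K).$$
*Then for every $\varepsilon>\max_K(F-V)$ some certificate holds on $K$ with error $\varepsilon$.*

PROOF. Put $v_q(z)=\ell_q(z)+(L+1)|z-q|^2$, so that $v_q(z)\ge V(z)+|z-q|^2$ on $K$. Given $0<\eta<1$, cover $K$ by finitely many of the relatively open sets $\{v_q<V+\eta^2\}$. If $v_q$ is the least of the chosen functions at $z\in K$, then $|z-q|<\eta$, and so
$$Tv_q(z,j)<\ell_q(e_j)+4(L+1)\eta .$$
Affine functions on $\Delta$ are linear, so the functions $v_q-4(L+1)\eta$, labelled $i(q)$, form a certificate. For small $\eta$ it satisfies (1) on $K$.

LEMMA 3. *Take a sequence of histories, with times $n\le m\le(1+h)n$, along which $n\to\infty$, $q(n)\to q$, $q(m)\to p$ and $\max_{n\le t\le m}\operatorname{dist}(q(t),K)\to0$. Then $K$ contains a path from $q$ to $p$ of length at most $2h$. If $p\ne q$, it contains a rectifiable arc.*

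PROOF. The polygons $q(n),\dots,q(m)$ have length at most $\sqrt2\,h$. Apply the Arzelà–Ascoli theorem. A shortest path in $K$ between distinct points is an arc.

LEMMA 4. *Let $\gamma\subset K$ be an arc in an open face. Let $I^-,I^+$ be disjoint sets of rows whose union contains every row that is optimal somewhere on $\gamma$. Suppose that, for some $c>0$,*
$$a(i^+,v)-a(i^-,v)\ge c|v|$$
*for all $i^\pm\in I^\pm$ and all forward chords $v$. Then there is $\varepsilon_0>0$ with the following property. If a certificate holds on $K$ with error $\varepsilon<\varepsilon_0$ and has an active label in $I^-$ at $\gamma(0)$, then it has one at $\gamma(1)$.*

PROOF. Let $\mu$ be the least positive coordinate on $\gamma$, and let $k$ be active at $q\in\gamma$. By (2), $g_{i_k}(q)<\varepsilon$, so $i_k\in I^-\cup I^+$ if $\varepsilon_0$ is small. The numbers $a(i_k,j)-Tu_k(q,j)$ are positive and have $q$-average less than $\varepsilon$. They are therefore less than $\varepsilon/\mu$ on the support of $q$.

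Let $t_0$ be the last parameter at which an index $k$ with $i_k\in I^-$ is active, and suppose $t_0<1$. Some $k'$ with $i_{k'}\in I^+$ is active at parameters decreasing strictly to $t_0$, and hence at $q=\gamma(t_0)$. The difference $u_k-u_{k'}$ is linear and vanishes at $q$. So for every forward chord $v$ starting at $q$,
$$(u_k-u_{k'})(q+v)=\sum_j\bigl(Tu_k(q,j)-Tu_{k'}(q,j)\bigr)v_j\le\Bigl(-c+\frac{\sqrt s\,\varepsilon}{\mu}\Bigr)|v| .$$
If $\varepsilon_0\le c\mu/\sqrt s$ this is negative. Then $k'$ is not active after $t_0$, a contradiction.

PROOF OF THE THEOREM. There are seven parts.

PART 1. We prove (a) for connected $K$. If a certificate holds on $K$ with error $\varepsilon$ and $x$ is confined to $K$, it holds at $q(n)$ for all large $n$. Lemma 1 then gives $\rho(A,K)\le\varepsilon$. This direction does not use connectedness.

Conversely, let $c>\rho(A,K)$, and fix $f$ with $R(f,x)<c$ for all $x$ confined to $K$.

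For each $p\in\Delta$ there is a sequence whose vector of column counts after $m$ plays is always within $s$ of $mp$: at play $m$, choose the column whose count is furthest below $mp_j$. By appending this sequence to a history of length $n$, nature *steers toward* $p$. The frequencies converge to $p$ and stay within $s/n$ of the segment from $q(n)$ to $p$.

Call a history of length $n$ a *$\delta$-start* if $n>4s/\delta$ and $\operatorname{dist}(q(n),K)<\delta/4$. Call a proper finite extension of it *admissible* if its frequencies from time $n$ on stay at distance less than $\delta$ from $K$. We claim that there are $\delta>0$ and a $\delta$-start such that $R_m\le cm$ at the end of every admissible extension, $m$ being its length.

Otherwise nature can extend any $1/k$-start admissibly until $R_m>cm$, and then steer toward a nearest point of $K$ until she has a $1/(k+1)$-start. Meanwhile the frequencies stay within $2/k$ of $K$. Doing this for $k=1,2,\dots$ produces a confined sequence with $R(f,x)\ge c$, which is impossible.

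Fix such a start. Let $Z\subset\Delta\times[-1,1]$ be the compact set of limits of pairs $(q(m),S_m/m)$, taken along admissible extensions with lengths $m\to\infty$. Then
$$w\ge F(p)-c\qquad\text{for }(p,w)\in Z.\tag{4}$$
Every $q\in K$ is the first coordinate of a point of $Z$. To see this, use connectedness to join a point of $K$ nearest to the start to $q$ by a finite chain in $K$ with steps shorter than $\delta/4$. Steer toward each point of the chain until within $\delta/4$ of it, and toward $q$ forever. The frequencies stay within $\delta/2$ of $K$.

Take $L>8/\delta^2$ and define the continuous function
$$V(q)=\min_{(p,w)\in Z}\bigl(w+L|q-p|^2\bigr).$$
Since $F$ is $\sqrt s$-Lipschitz, (4) gives $V\ge F-c-s/(4L)$.

Fix $q\in K$ and a minimizing pair $(p,w)$. Since $V(q)\le1$ and $w\ge-1$, we have $|q-p|<\delta/2$. Put $\psi(z)=V(q)-L|q-z|^2$. Then $w'\ge\psi(p')$ for all $(p',w')\in Z$, with equality at $(p,w)$. We claim that some row $i$ satisfies
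$$T\psi(p,j)\le a(i,j)\qquad\text{for all }j.\tag{5}$$

If not, there are columns $j(i)$ and numbers $\eta>0$ and $0<\theta<\delta/4$ such that $T\psi(z,j(i))>a(i,j(i))+\eta$ for all $i$ whenever $|z-p|\le2\theta$. Take admissible extensions with $(q(m),S_m/m)\to(p,w)$. Prolong each by $\lfloor\theta m\rfloor$ plays in which nature answers the row $i$ prescribed by $f$ with $j(i)$. For large $m$ the frequencies stay within $2\theta$ of $p$, so the prolonged histories are admissible.

The quantity $S_t-t\psi(q(t))$ is $o(m)$ at $t=m$. By (3), it falls by at least $\eta-2L/m$ at each added play. A limit of the prolonged histories is therefore a point $(p',w')\in Z$ with $w'-\psi(p')\le-\eta\theta/(1+\theta)$. This contradiction proves (5).

Let $\ell_q$ be the tangent plane at $q$ of $z\mapsto w+L|z-p|^2$. Then $\ell_q(q)=V(q)$ and $V(z)\le\ell_q(z)+L|z-q|^2$. Moreover,
$$\ell_q(e_j)=T\psi(p,j)-L|q-p|^2\le a(i,j).$$
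Lemma 2 supplies a certificate with any error greater than $c+s/(4L)$. Let $L\to\infty$ and $c\downarrow\rho(A,K)$.

PART 2. We prove (a) for general $K$. Let $\varepsilon>\rho(A,K)$. By Part 1, each component of $K$ has a certificate that holds with error $\varepsilon$ on a neighborhood of it. In a compact metric space, every neighborhood of a component contains an open and closed set containing that component. Hence $K$ splits into finitely many disjoint compact pieces, each with its own certificate of error $\varepsilon$.

On each piece let $V$ be the function $H$ of its certificate, and let $\ell_q$ be the tangent plane at $q$ of an active $u_k$. For large $L$ the inequality of Lemma 2 holds when $z$ and $q$ lie in the same piece. It also holds when they lie in different pieces, because $V$ and the $\ell_q$ are uniformly bounded and the pieces are a positive distance apart. Lemma 2 now gives (a).

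PART 3. We prove (b). For fixed labels, (1) is an open condition on $q$, $L$ and $b$ jointly. By compactness, certificates with rational coefficients are therefore enough in (a). List these so that each occurs infinitely often and the $N$th entry has $L\le N$.

For each *level* $l=-2,-1,0,\dots$ place a marker on the first entry. The $\nu$th period consists of the times $\nu!\le n<(\nu+1)!$. Level $l$ is *alive* at such a time $n$ if its marked certificate holds with error $2^{-l}$ at each of $q(\nu!),\dots,q(n)$. At play $n+1$ the strategy $f^*$ follows the certificate of the highest living level $l\le\nu$. It plays row 1 if there is none, and at the first play. When a period ends, every level that is not alive moves its marker to the next entry.

Fix $x$, and fix a level $l$ with $\varepsilon=2^{-l}>\rho(A,K(x))$. By (a), some listed certificate holds with error $\varepsilon$ at $q(n)$ for all large $n$. If the marker of level $l$ moved infinitely often, it would reach that certificate at a late time and never leave it. So the marker comes to rest, and level $l$ is alive at all large times.

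In a late period only levels $\ge l$ are used, each on a single interval, and their errors sum to at most $2\varepsilon$. By Lemma 1, for $\nu!<n\le(\nu+1)!$,
$$R_n-R_{\nu!}\le2\varepsilon n+(\nu+3)(2\nu\log n+2)=2\varepsilon n+o(n).$$
Apply this to the preceding period as well, and note that $R_{(\nu-1)!}\le2(\nu-1)!=o(n)$. We obtain $R(f^*,x)\le4\varepsilon$. Now $0\le\rho(A,K(x))\le2$, the lower bound coming from (a) and (2). So $\varepsilon$ can be taken to be at most $2\rho(A,K(x))$ if this number is positive, and arbitrarily small otherwise.

PART 4. We prove (c). By (b) it is enough to show $\rho(A,K)=0$. Fix $\varepsilon>0$.

First let $K'\subset K$ be compact and lie in one open face, so that $K'\subset K_q$ for all $q\in K'$. For each such $q$ choose a row $i$ and $0<h\le1$ with $g_i<\varepsilon h$ on $\{d_q\le2h\}$. By Lemma 3 there is $\delta>0$ such that $g_i(q(m))<\varepsilon h$ whenever $1/\delta<n\le m\le(1+h)n$, $|q(n)-q|<\delta$, and $q(n),\dots,q(m)$ lie within $\delta$ of $K'$. Cover $K'$ by finitely many of these balls of center $q$ and radius $\delta$.

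The experimenter plays in blocks. If a block begins at a time $n$ with $q(n)$ in one of the balls, he uses that ball's row for $\max(1,\lfloor hn\rfloor)$ plays. Otherwise he plays row 1 once. Against a sequence confined to $K'$ all late blocks are of the first kind, and within such a block
$$R_m-R_n=m\,g_i(q(m))-n\,g_i(q(n))\le2\varepsilon hn\le3\varepsilon\lfloor hn\rfloor .$$
Up to time $m$, the complete blocks contribute at most $3\varepsilon m+O(1)$ and the incomplete one at most $2\varepsilon m$. Since $\varepsilon$ was arbitrary, $\rho(A,K')=0$.

Next we combine the faces. Put $\eta_1=1/(2s)$. Suppose $\eta_k$ is defined, where $k\le s$. For each set $J$ of $k$ columns, (a) provides a certificate that holds with error $\varepsilon$ on an open set $U_J$ containing the compact, possibly empty, set
$$\{q\in K:\ q_j\ge\eta_k\text{ on }J,\ q_j=0\text{ off }J\}.$$
By compactness there is $0<\eta_{k+1}\le\eta_k$ such that each of these $U_J$ contains all $q\in\Delta$ with
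$$\operatorname{dist}(q,K)\le\eta_{k+1},\qquad q_j\ge\eta_k\text{ on }J,\qquad q_j\le2\eta_{k+1}\text{ off }J.$$

At time $2^\nu$ let $J$ consist of one column of frequency at least $1/s$. At each time $2^\nu\le n<2^{\nu+1}$, as long as some $j\notin J$ has $q_j(n)>2\eta_{|J|+1}$, add it to $J$. Then follow the certificate of $J$.

No frequency can fall by more than half within this range of times, so $q_j(n)\ge\eta_{|J|}$ on $J$. Thus, if $x$ is confined to $K$, we have $q(n)\in U_J$ for all large $n$. At most $s$ certificates are used in each range, and Lemma 1 gives regret at most $4s\varepsilon$. Hence $\rho(A,K)=0$.

If $K$ contains no rectifiable arc, then $d_q(p)=\infty$ for $p\ne q$. Any row optimal at $q$ then satisfies the hypothesis of (c).

PART 5. We prove (d). Sufficiency follows from (c), since $|p-q|\le d_q(p)$.

Suppose the condition fails at $q$, and let $I$ be the set of rows optimal at $q$. Only rows of $I$ are optimal near $q$. For each $i\in I$ there is $c_i>0$ such that $q$ lies in the closure of the semialgebraic set
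$$\{p\in K_q:\ g_i(p)>c_i|p-q|\}.$$
The curve selection lemma [4, Proposition 8.1.13] states that a point in the closure of a semialgebraic set is the initial point of an analytic curve that lies in the set for all small $t>0$. Write this curve as $\gamma_i(t)=q+t^mv+\cdots$ with $v\ne0$.

Since $\gamma_i'(t)=mt^{m-1}(v+o(1))$, a short initial piece is an arc in the open face of $q$, and the directions of its forward chords are as close to that of $v$ as we please. Let $I^+$ consist of the rows of $I$ that maximize $a(\cdot,v)$ over $I$, and put $I^-=I\setminus I^+$. Letting $t\to0$ in the defining inequality shows that $i\in I^-$. If the piece is short enough, Lemma 4 applies to it, and every row of $I^-$ is strictly suboptimal at its far end.

Suppose a certificate holds on $K$ with an error $\varepsilon$ that is small enough for all of these finitely many arcs. By (2), an active label $i$ at $q$ belongs to $I$. By Lemma 4, some row of the corresponding $I^-$ is an active label at the far end of $\gamma_i$. This contradicts (2) for small $\varepsilon$. Hence $\rho(A,K)>0$ by (a).

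PART 6. We prove (e). Suppose a subarc $\gamma$ is a Lipschitz graph, with linear function $\ell$. We may assume it lies in an open face. Consider the two rows $0$ and $\ell-\ell(\gamma(\frac12))$, taken as $I^-$ and $I^+$ respectively. Only the first is optimal at $\gamma(0)$, and only the second at $\gamma(1)$. By (2) and Lemma 4 there is no certificate of small error, so $\rho>0$ for this matrix.

Conversely, let $K=\gamma[0,1]$ have no such subarc, and fix $A$ and $\varepsilon>0$. There are points $0=\tau_0<\dots<\tau_N=1$ and rows $i_1,\dots,i_N$ such that $g_{i_k}\circ\gamma$ is less than $\varepsilon$ on $[\tau_{k-1},\tau_k]$ and vanishes at both ends. To find them, divide $[0,1]$ into closed intervals on which every $g_i\circ\gamma$ varies by less than $\varepsilon$. Starting from the left end of such an interval, take a row that is optimal at parameters decreasing strictly to the current point. Advance to the last point of the interval at which that row is optimal, and repeat. No row is used twice in one interval, so the process ends.

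Put $\eta=\varepsilon/N$. For $1\le k<N$ put $D_k=a(i_{k+1},\cdot)-a(i_k,\cdot)$, which vanishes at $\gamma(\tau_k)$. Choose disjoint intervals in $(0,1)$ around these $\tau_k$ on which $|D_k\circ\gamma|<\eta$ and both $g_{i_k}\circ\gamma$ and $g_{i_{k+1}}\circ\gamma$ are less than $\varepsilon$. By hypothesis the $k$th interval contains points $\alpha_k<\beta_k$ with
$$D_k(v_k)<\eta|v_k|,\qquad v_k=\gamma(\beta_k)-\gamma(\alpha_k).\tag{6}$$
Put $\alpha_0=0$ and $\beta_N=1$.

Let $\gamma(t_n)$ be a point of $K$ nearest to $q(n)$. The experimenter keeps the row $i_k$ while $t_n\in[\alpha_{k-1},\beta_k]$. When $t_n$ leaves this interval, he moves $k$ in the same direction until $t_n$ is again in the interval belonging to $k$. Against a confined sequence, $q(n)-\gamma(t_n)\to0$ and $t_{n+1}-t_n\to0$. So eventually $k$ changes by one at a time. Passages from $k$ to $k+1$ then occur at frequencies tending to $\gamma(\beta_k)$, and passages back at frequencies tending to $\gamma(\alpha_k)$.

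The quantity $R_n-n\,g_{y_{n+1}}(q(n))=n\,a(y_{n+1},q(n))-S_n$ changes only when the row changes. A passage from $k$ to $k+1$ at time $m$ adds $mD_k(q(m))$ to it, and a passage back at time $m$ subtracts that amount.

Fix $k$. Successive late passages between $k$ and $k+1$, at times $m<m'$, satisfy $m'|v_k|\le2(m'-m)$, because $m'|q(m')-q(m)|\le\sqrt2(m'-m)$. In particular these times grow geometrically. By (6), an upward passage at $m$ and the return at $m'$ together add
$$mD_k(v_k)-(m'-m)D_k(\gamma(\alpha_k))+o(m')\le3\eta(m'-m)+o(m').$$
A last unpaired upward passage by time $n$ adds at most $\eta n+o(n)$. So each $k$ contributes at most $4\eta n+o(n)$, and the regret is at most $\varepsilon+4N\eta=5\varepsilon$. Thus $\rho(A,K)=0$, and (b) applies.

PART 7. We prove (f). Suppose $K$ contains no rectifiable arc. Using the schedule of [1], announce $\pi_k=q(2^\nu)$ for $2^\nu<k\le2^{\nu+1}$. For a confined sequence, Lemma 3 with $h=1$ gives
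$$\sum_{2^\nu<k\le m}(e_{x_k}-\pi_k)=m\bigl(q(m)-q(2^\nu)\bigr)=o(2^\nu),$$
uniformly for $2^\nu<m\le2^{\nu+1}$. Summing over the blocks whose forecast lies in $C$ proves calibration.

Conversely, let $\gamma\subset K$ be a rectifiable arc. We may take it in an open face and parametrize it by length. Let $\mu$ be its least positive coordinate. Some coordinate $z=\gamma_j$ has a nonzero derivative at an interior point. After shifting and perhaps reversing the parameter, $z'(0)=2c$ with $0<c\le\frac12$. Choose $0<\lambda<c\mu/4$ with $z(\lambda)-z(0)\ge c\lambda$. Divide the forecasts into three sets $C_-,C_0,C_+$, according as their $j$th coordinate lies below, in, or above $[z(0)-2\lambda,\ z(0)+2\lambda]$.

Fix a pure forecaster. Nature keeps a parameter $t_n\in[0,\lambda]$, determined by $x_1,\dots,x_{n-1}$, with $t_0=t_1=0$ and $|t_n-t_{n-1}|\le\mu/n$. She draws $x_n$ at random from
$$p_n=n\gamma(t_n)-(n-1)\gamma(t_{n-1})=\gamma(t_{n-1})+n\bigl(\gamma(t_n)-\gamma(t_{n-1})\bigr)\in\Delta .$$
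An *attack* begins at a time $N\ge1$ with $t_N=0$. During it she puts $t_n=\min(\lambda,t_{n-1}+\mu/n)$ if $\pi_n\in C_0$, and $t_n=t_{n-1}$ otherwise. It ends at the first time $N'$ with $t_{N'}=\lambda$ or $N'=2N$. She then brings the parameter back to 0, which takes finitely many plays, and attacks again.

By the strong law for bounded martingale differences, almost surely
$$\sum_{k\le n,\ \pi_k\in C}(e_{x_k}-p_k)=o(n)\qquad(C=C_-,C_0,C_+).$$
Fix such a sequence $x$. Then $q(n)-\gamma(t_n)\to0$, so $x$ is confined to $K$. Suppose the forecaster is calibrated on $x$. Then the sum of $(p_k-\pi_k)_j$ over those plays of an attack whose forecasts lie in any one of the three sets is $o(N)$.

For each of $C_-$ and $C_+$, the terms have constant sign and exceed $\lambda$ in absolute value. So an attack has only $o(N)$ such plays. It has at most $2N\lambda/\mu+1$ plays with forecast in $C_0$. Hence, for late attacks,
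$$N'-N\le2N\lambda/\mu+o(N)<N,$$
and so $t_{N'}=\lambda$. It follows that
$$\sum_{N<k\le N'}(p_k-\pi_k)_j\ \ge\ N'z(\lambda)-Nz(0)-(N'-N)\bigl(z(0)+2\lambda\bigr)-o(N)\ \ge\ N\lambda\Bigl(c-\frac{4\lambda}{\mu}\Bigr)-o(N).$$
The left side is $o(N)$, while $c>4\lambda/\mu$. This contradiction proves (f), and with it the theorem.
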